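\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\pend}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Distribution-free sub-Gaussian analysis and inference for an affine equivariant outlyingness induced trimmed mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multivariate location estimator should be affine equivariant, robust, sub-Gaussian and computable. When the target is the expectation, the first and third requirements are known to be incompatible. This article shows that the four can be met together when the target is a suitable trimmed mean of the distribution.

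The trimming is based on leverage in random subsamples of random size. The resulting functional exists for every distribution on $\R^d$ and does not depend on the sample size $n$ or the confidence level. Its estimator is affine equivariant and can be computed in randomized polynomial time. Once $n\gtrsim d\log d$, it satisfies the dimension-free deviation bound of the Gaussian sample mean, with constants arbitrarily close to the Gaussian ones. No symmetry, density or moment condition is needed.

The bound holds for all failure probabilities down to $e^{-cn/d}$. A fraction $\eps\le c/d$ of adversarial points adds an error of order $\eps\sqrt d$. No affine equivariant estimator can improve any of these three orders, whatever its target. Bounds in arbitrary norms and finite sample confidence intervals valid for all distributions are also obtained.

\medskip\noindent\textbf{Key words and phrases:} non-asymptotic analysis, affine equivariance, sub-Gaussian performance, leverage, contamination, computability.

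\medskip\noindent\textbf{Running title:} An affine equivariant sub-Gaussian trimmed mean.
\end{abstract}

\section{Introduction}

Two traditions have looked for a replacement of the sample mean in $\R^d$. Classical robust statistics, following Stahel (1981) and Donoho (1982), asks for resistance to outliers and independence of the coordinate system. The more recent work that began with Catoni (2012) asks for Gaussian deviation bounds from heavy-tailed samples of fixed size, and for efficient algorithms.

Zuo (2021) (Z21) combined the two sets of demands. Let $X_1,\dots,X_n$ be a sample from $F$, with location parameter $\theta$ and covariance matrix $\Sigma$. An estimator $T_n$ should have the following properties.

\hd{(i) Affine equivariance.} $T_n$ commutes with every invertible affine map of the data.

\hd{(ii) Robustness.} $T_n$ tolerates contaminated points. In particular its replacement breakdown point (RBP), the smallest fraction of replaced points that can make it unbounded (Donoho and Huber (1983)), is far above $1/n$.

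\hd{(iii) Sub-Gaussian performance.} With probability $1-\delta$, the Euclidean error $\|T_n-\theta\|$ is at most a constant times
\begin{equation}\label{rate}
\sqrt{\Tr(\Sigma)/n}+\sqrt{2\lambda_{\max}(\Sigma)\log(1/\delta)/n}.
\end{equation}

\hd{(iv) Computability.} $T_n$ can be evaluated in time polynomial in $n$ and $d$.

\medskip
For $d=1$, Z21 studied a winsorized mean and took the population version of the estimator, rather than the expectation, as the primary target. The multivariate problem, with contamination and unknown $\Sigma$, was left open.

Chen and Cherapanamjeri (2023) (CC23) later showed that (i) and (iii) cannot both hold, over all distributions with a covariance, when $\theta=EX$. This makes the choice of target in Z21 decisive. Is the conflict inherent in affine equivariance, or is it a defect of the expectation? Is there \emph{any} affine equivariant notion of center that can be estimated at the rate (\ref{rate}) under every distribution?

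We show that there is. For each small $\eta>0$ we construct a functional $T(F)$ and an estimator $T_n$ with properties (i) and (iv), and constants $c,C$ depending only on $\eta$, for which the following holds. Let $n\ge Cd\log(2d)$, and let a fraction $\eps\le c/d$ of the sample be replaced arbitrarily. Then, for every $F$ with a covariance and every $\delta$, with probability at least $1-\delta-e^{-cn/d}$,
\begin{equation}\label{intro}
\|T_n-T(F)\|\le(1+\eta)\left(\sqrt{\frac{\Tr(\Sigma)}{n}}+\sqrt{\frac{2\lambda_{\max}(\Sigma)\log(1/\delta)}{n}}\right)+C\eps\sqrt{d\,\lambda_{\max}(\Sigma)}.
\end{equation}
The estimator uses no knowledge of $\Sigma$, $\delta$ or $\eps$. If $F$ has no covariance, a winsorized covariance bound takes the place of $\Sigma$. The terms $e^{-cn/d}$ and $\eps\sqrt d$ and the restriction $\eps\le c/d$ are unavoidable.

The article is arranged as follows. Section 2 reviews the existing estimators. Section 3 defines the trimmed mean and gives its elementary properties. Section 4 proves (\ref{intro}), its counterpart for arbitrary norms, the confidence intervals and the lower bounds. Section 5 contains concluding remarks.

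\section{Existing sub-Gaussian estimators}

\hd{(I) Estimators tied to a norm.} Lugosi and Mendelson (2019a) attained (\ref{rate}) for the mean, and Hopkins (2020) did so in polynomial time. Contamination is treated in Diakonikolas, Kane and Pensia (2020) and in Lugosi and Mendelson (2021), and general norms in Lugosi and Mendelson (2019b). These estimators are built from the norm in which the error is measured, and they are not affine equivariant. For $d=1$, Lee and Valiant (2020) attained the Gaussian constant with unknown variance.

\hd{(II) Depth based estimators.} The halfspace median (Chen, Gao and Ren (2018)), the Stahel--Donoho median of means (Depersin and Lecu\'e (2021)) and the halfspace median of means (Minsker and Yao (2026)) are affine equivariant. Their sub-Gaussian bounds assume elliptical symmetry, or conditions on the quantiles of all one-dimensional projections. Polynomial time algorithms are not known for them.

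\hd{(III) The estimator of CC23.} Assuming only that $\Sigma$ exists, CC23 constructed an affine equivariant estimator with Mahalanobis error $\|\Sigma^{-1/2}(T_n-EX)\|$ of order $\sqrt{d\log(1/\delta)/n}+\sqrt{d\eps}$. It is defined by an intersection of slabs over all directions. They also proved that an error of order $\sqrt{d\log(1/\delta)/(n\log d)}$ is unavoidable when $n\gtrsim d\log(1/\delta)$ and $\log(1/\delta)\gtrsim\log(2d)$. Properties (i) and (iii) would give the smaller order $\sqrt{(d+\log(1/\delta))/n}$.

\hd{(IV) The winsorized mean of Z21.} This univariate estimator averages the data after clipping them to $\mathrm{Med}\pm\beta\,\mathrm{MAD}$, where MAD is the median absolute deviation. Its analysis assumes Lipschitz behavior of the relevant quantile functions. Some such assumption is needed, so changing the target is not enough by itself.

\hd{Claim 2.1.} For each $\beta>0$ there is a bounded $F$ with a density under which this winsorized mean does not concentrate around any point.

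\hd{Proof:} Let $F$ be the equal mixture of the uniform laws on $[0,a]$ and $[1,1+a]$, with $a=1/(4+4\beta)$, and let $n$ be odd. The sample median lies in the interval that holds the majority, and the sample MAD is at most $a$. So the estimator is within $1/4$ of $0$ with probability $1/2$, and within $1/4$ of $1$ with probability $1/2$. \pend

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
estimator & target & affine equivariant & sub-Gaussian & polynomial time\\ \hline
(I), Euclidean & mean & no & if $\Sigma$ exists & yes\\
(II) & mean or center & yes & under shape conditions & not known\\
(III) & mean & yes & no & not known\\
(IV), $d=1$ & own functional & yes & under quantile conditions & yes\\
this article & own functional & yes & for every $F$ & yes (randomized)\\ \hline
\end{tabular}
\caption{The estimators of this section and the estimator of Section 3.}
\end{table}

\hd{Remarks 2.1.} Several ingredients below have precedents.
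\begin{itemize}
\item[(i)] Weighting by outlyingness is due to Stahel (1981) and Donoho (1982). Leverage relative to a uniform subsample, and the bound on its sum, appear in Cohen et al.\ (2015).
\item[(ii)] Soloff, Barber and Willett (2023) showed that averaging over subsamples stabilizes any bounded algorithm. Brown, Hopkins and Smith (2023) stabilized a leverage filter for sub-Gaussian data by averaging over thresholds.
\item[(iii)] Part (a) of Lemma 4.1 follows the principle of Crandall and Tartar (1980) that monotonicity and conservation give an $L^1$ contraction. Part (b) is a discrete Margulis--Russo formula. The interpolation in Theorem 4.2 is adapted from Ivanisvili, van Handel and Volberg (2020). The distributions on a simplex in Theorem 4.4 are of the kind used in CC23.
\end{itemize}

\section{An outlyingness induced trimmed mean}

Write $p=d+1$. The \emph{leverage} of $x\in\R^d$ with respect to a finite list $S$ of points is
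\[
h(x\mid S)=\sup_f\frac{f(x)^2}{f(x)^2+\sum_{y\in S}f(y)^2},
\]
where $f$ ranges over the affine functions with $f(x)\ne0$. Given data $x_1,\dots,x_n$, we identify a set of indices with the corresponding list of points. We use three facts.

\begin{itemize}
\item[(L1)] $h$ takes values in $[0,1]$, is affine invariant, and does not increase when $S$ grows.
\item[(L2)] For an index set $A$, let $\rk(A)$ be the dimension of the space of vectors $(f(x_j))_{j\in A}$ with $f$ affine. It is at most $p$ and is nondecreasing in $A$. Moreover $\sum_{j\in A}h(x_j\mid A\setminus\{j\})=\rk(A)$.
\item[(L3)] $h(x\mid S)\ge1-\sum_{y\in S}\min\{1,f(y)^2/f(x)^2\}$ for each affine $f$ with $f(x)\neq0$.
\end{itemize}
The summands in (L2) are the diagonal entries of the orthogonal projector onto that space, which proves the identity. Fact (L3) follows from $1/(1+u)\ge1-\min\{1,u\}$ and the subadditivity of $\min\{1,u\}$.

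Fix $\eta\in(0,1/10]$, put $\alpha=\eta/10$, and fix an integer $m\ge6p/\alpha$. Let $M$ be the least integer with
\[
H:=\sum_{k=m+1}^{M}\frac1k\ge\frac{64}{\alpha^2},\qquad\text{and put}\qquad J=\lceil32\log(8M/\alpha^2)\rceil,\qquad R=\sqrt{200M}.
\]
From now on $c,C,C'$ denote positive constants depending only on $\eta$. Thus $M\le Cm$. The default choice is $m=\lceil6p/\alpha\rceil$, for which $m$, $M$ and $R^2$ are of order $d$.

A \emph{random size} is an integer that equals $k$ with probability $1/(kH)$, for $m<k\le M$. We use two nonincreasing $4$-Lipschitz functions on $[0,1]$,
\[
\phi(u)=(1-4u)_+,\qquad\chi(u)=\min\{1,(3-4u)_+\}.
\]

Let $S_1,\dots,S_J$ be independent samples from $F$ with independent random sizes, and put $\bar h(x)=J^{-1}\sum_lh(x\mid S_l)$. Define the \emph{outlyingness}, the weight and the \emph{trimmed mean functional} by
\[
O(x,F)=E\,\bar h(x),\qquad W(x)=\chi(O(x,F))\,E\phi(\bar h(x)),\qquad T(F)=\frac{\int xW(x)\,dF(x)}{\int W(x)\,dF(x)}.
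\]

For the sample version assume $n-1\ge JM$. For each $j$, draw $J$ independent random sizes. Then draw uniformly at random disjoint subsets $S_1,\dots,S_J$ of $\{1,\dots,n\}\setminus\{j\}$ with these sizes. Let $\bar h_j=J^{-1}\sum_lh(x_j\mid S_l)$, and let $E_*$ denote the average over these draws. Define
\[
O_j=E_*\bar h_j,\qquad W_j=\chi(O_j)\,E_*\phi(\bar h_j),\qquad T_n=\frac{\sum_jW_jx_j}{\sum_jW_j}.
\]
The factor $\chi$ removes the outliers. The factor $\phi$ makes $W_j$ nearly unbiased for $W(x_j)$. The random size prevents the weights from reacting jointly to small changes of the sample.

By (L3), for every affine $f$ that does not vanish at the point in question,
\begin{equation}\label{lower}
O(x,F)\ge1-M\,E\min\Big\{1,\frac{f(X)^2}{f(x)^2}\Big\},\qquad
O_j\ge1-\frac M{n-1}\sum_{i}\min\Big\{1,\frac{f(x_i)^2}{f(x_j)^2}\Big\}.
\end{equation}

\hd{Proposition 3.1.}
\begin{itemize}
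\item[(a)] $\sum_jW_j\ge(1-\alpha)n$ for all data, and $EW(X)\ge1-\alpha$ for all $F$.
\item[(b)] $T(F)$ exists for every $F$. Both $T$ and $T_n$ are affine equivariant. In particular $T(F)$ is the center of any centrally symmetric $F$.
\item[(c)] The RBP of $T_n$ is at least $(n-1)/(4Mn)$ at every data set.
\item[(d)] If $\Sigma$ exists, then for every $v\in\R^d$,
\[
|v'(T(F)-EX)|\le3\sqrt{(p/m)\,v'\Sigma v},\qquad E\big(v'(X-T(F))\big)^2\le(1+\alpha)^2v'\Sigma v.
\]
\end{itemize}

\hd{Proof:} (a) For subsamples of size $k$, (L2) bounds the sum over $j$ of the average leverages by $p\binom n{k+1}/\binom{n-1}k=pn/(k+1)$. Hence $\sum_jO_j\le pn/m$. By (L2) and exchangeability, $EO(X,F)\le p/m$. Since $1-\phi(u)\le4u$ and $1-\chi(u)\le2u$, we have $1-W_j\le6O_j$ and $1-W(x)\le6O(x,F)$.

(b) By (\ref{lower}) with $f(y)=x'y$, we have $O(x,F)\to1$ as $\|x\|\to\infty$. So $W$ has bounded support. Equivariance follows from (L1).

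(c) Suppose the original points have norm at most $b$ and $k<(n-1)/(4M)$ of them are replaced. Then (\ref{lower}) gives $O_j\ge1-Mk/(n-1)-2Mb^2/\|x_j\|^2$. This exceeds $3/4$ outside a fixed ball, so $T_n$ stays in that ball.

(d) We have $T(F)-EX=-E[(1-W(X))(X-EX)]/EW(X)$. By the Cauchy--Schwarz inequality, $(v'(T(F)-EX))^2\le(6p/m)(1-\alpha)^{-2}v'\Sigma v$. Both claims follow, since $6p/m\le\alpha\le1/100$. \pend

To compute the estimator, replace each $E_*$ by an average over $n^5$ independent draws. Call the result $\widetilde T_n$, and take it to be the sample mean if all weights vanish. Each leverage is found by Gaussian elimination, so $\widetilde T_n$ takes polynomial time. It is exactly affine equivariant for every outcome of the draws. Theorem 4.1 covers $\widetilde T_n$ as well as $T_n$.

\section{Main results}

Let $X_1,\dots,X_n$ be i.i.d.\ from an arbitrary $F$. An \emph{$\eps$-contaminated sample} $X^c_1,\dots,X_n^c$ is any list that differs from this one in at most $\eps n$ places. A superscript $c$ marks quantities computed from it. Our only assumption is

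\hd{(A):} $n\ge Cm\log m$ and $0\le\eps\le c/m$, with $C$ sufficiently large and $c$ sufficiently small.

\medskip
Call a positive definite matrix $\Gamma$ a \emph{winsorized covariance bound} for $F$ if
\[
E\min\big\{(u'(X-T(F)))^2,R^2\big\}\le1\qquad\text{whenever }u'\Gamma u\le1.
\]
Every $F$ has one, for example a large multiple of $I$. If $\Sigma$ exists, then $(1+\alpha)^2\Sigma+aI$ is one for each $a>0$, by Proposition 3.1(d).

We first list the standard tools. For $V>0$ write $\Ent V=E(V\log V)-EV\log EV$.

\hd{Lemma 4.0.}
\begin{itemize}
\item[(a)] [Hoeffding (1948, 1963)] A U-statistic of order $M$ in $N$ i.i.d.\ observations, with kernel in $[0,1]$, has variance at most $M/(4N)$. It deviates from its mean by $u$ or more, in a given direction, with probability at most $\exp(-2\lfloor N/M\rfloor u^2)$.
\item[(b)] [Tropp (2012)] Let $V_i$ be independent $d\times d$ matrices with $0\preceq V_i\preceq bI$ and $\sum EV_i\preceq\mu I$. Then $E\exp\{s\lambda_{\max}(\sum V_i)/b\}\le d\exp\{(e^s-1)\mu/b\}$ for $s>0$.
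\item[(c)] [Boucheron, Lugosi and Massart (2013), Theorems 3.1, 6.6, 4.13] Let $Z$ and $Z_i$ be bounded functions of independent variables, with $Z_i$ not depending on the $i$th variable. With $\psi(u)=e^u-u-1$,
\[
\operatorname{Var}Z\le\sum_iE(Z-Z_i)^2,\qquad\Ent e^{sZ}\le\sum_iE\big[e^{sZ}\psi(-s(Z-Z_i))\big].
\]
Also $E(UV)\le\Ent V+EV\log Ee^U$ for bounded $U$ and bounded $V>0$.
\item[(d)] [Talagrand's inequality; ibid., Theorem 12.5] Let $D=\sup_f|\sum_i(f(X_i)-Ef(X))|$, over a separable class of $[0,1]$-valued functions with variances at most $\nu$. Then $D\le2ED+K(\sqrt{n\nu t}+t)$ with probability at least $1-e^{-t}$, where $K$ is an absolute constant.
\end{itemize}
We also use symmetrization and the contraction principle (Ledoux and Talagrand (1991)).

\medskip
The next lemma is deterministic and is the core of the analysis. For an index set $I$ and $j\notin I$, define $O_j^I$ and $W_j^I$ like $O_j$ and $W_j$, but with each drawn subset $S_l$ replaced by $S_l\setminus I$. These quantities do not depend on the points $x_i$, $i\in I$.

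\hd{Lemma 4.1.} For all data, $W_j^I\le W_j$, and
\begin{itemize}
\item[(a)] $\sum_{j\notin I}(W_j-W_j^I)\le8|I|$ for every $I$;
\item[(b)] $\sum_{i\ne j}(W_j-W_j^{\{i\}})\le8/H$ for every $j$;
\item[(c)] the nonnegative matrix $Q$ with $Q_{ii}=W_i$ and $Q_{ij}=W_j-W_j^{\{i\}}$ for $j\neq i$ has row sums at most $9$ and operator norm at most $1+\alpha$.
\end{itemize}

\hd{Proof:} By (L1) and the Lipschitz bounds, $0\le W_j-W^I_j\le8(O^I_j-O_j)$.

(a) For an index set $A$, (L2) gives
\begin{multline*}
\sum_{j\in A\setminus I}\big[h(x_j\mid A\setminus(I\cup\{j\}))-h(x_j\mid A\setminus\{j\})\big]\\
=\rk(A\setminus I)-\rk(A)+\sum_{i\in A\cap I}h(x_i\mid A\setminus\{i\})\le|A\cap I|.
\end{multline*}
Sum over all $A$ of size $k+1$ and divide by $\binom{n-1}k$. The right side becomes $|I|$. Averaging over the random size gives $\sum_{j\notin I}(O_j^I-O_j)\le|I|$.

(b) Fix $j$, and let $o_k$ be the average of $h(x_j\mid S)$ over the $k$-subsets $S$ that avoid $j$. Over these subsets, the average of $\sum_{i\in S}[h(x_j\mid S\setminus\{i\})-h(x_j\mid S)]$ is $k(o_{k-1}-o_k)$. The size $k$ has probability $1/(kH)$, so the sum over $k$ telescopes:
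\[
\sum_{i\ne j}(O_j^{\{i\}}-O_j)=(o_m-o_M)/H\le1/H.
\]

(c) The off-diagonal part of $Q$ has row sums at most $8$ and column sums at most $8/H$. By Schur's test its norm is at most $8/\sqrt H\le\alpha$. The diagonal entries lie in $[0,1]$. \pend

In Lemmas 4.2--4.4 we use equivariance to assume that $T(F)=0$ and $\Gamma=I$, so that
\begin{equation}\label{norm}
E\min\{(u'X)^2,R^2\}\le1\qquad\text{for }\|u\|\le1.
\end{equation}
Fix a nonzero matrix $B$ with $d$ columns, and let $\tau=\Tr(BB')$ and $\lambda=\lambda_{\max}(BB')$. Put
\[
Y_j=X_j\mathbf 1(\|X_j\|\le R),\qquad\Psi=\sum_jW_jY_j-nE(W_1Y_1),\qquad\Lambda=\lambda_{\max}\Big(\frac1n\sum_jY_jY_j'\Big).
\]
By (\ref{norm}), $EY_jY_j'\preceq I$. So Lemma 4.0(b) gives
\begin{equation}\label{chern}
E\exp(sn\Lambda/R^2)\le d\exp\{(e^s-1)n/R^2\},\qquad s>0.
\end{equation}
Let $\Delta_i=\sum_jQ_{ij}Y_j$. Then $\Psi-\Delta_i=\sum_{j\ne i}W_j^{\{i\}}Y_j-nE(W_1Y_1)$ does not depend on $X_i$. By Lemma 4.1(c),
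\begin{equation}\label{self}
\|\Delta_i\|\le9R,\qquad\sum_i\Delta_i\Delta_i'\preceq(1+\alpha)^2\sum_jY_jY_j'\preceq(1+\alpha)^2n\Lambda I.
\end{equation}

\hd{Lemma 4.2.} Under (A), $\|nE(W_1Y_1)\|\le\alpha\sqrt n$. Moreover $\sum_jW_jX_j=\sum_jW_jY_j$ with probability at least $1-e^{-cn/m}$.

\hd{Proof:} Condition on $X_1=x$. Then $O_1$ is a U-statistic of order $M$ with kernel in $[0,1]$ and mean $O(x,F)$. The subsamples are disjoint, so under the joint law of the data and the draws, $\bar h_1$ is distributed as $\bar h(x)$. Therefore
\[
E(W_1\mid X_1=x)-W(x)=E\big[\phi(\bar h_1)\{\chi(O_1)-\chi(O(x,F))\}\mid X_1=x\big].
\]
The integrand vanishes unless $\bar h_1<1/4$ and $\max\{O_1,O(x,F)\}>1/2$. If $O(x,F)\ge3/8$, this event requires the average $\bar h_1$ of $J$ independent terms to fall $1/8$ below its mean. If $O(x,F)<3/8$, it requires $O_1$ to exceed its mean by $1/8$. As $\lfloor(n-1)/M\rfloor\ge J$, its probability is at most $e^{-J/32}$ in both cases. The Cauchy--Schwarz inequality and Lemma 4.0(a) now give
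\[
|E(W_1\mid X_1=x)-W(x)|\le4e^{-J/64}\sqrt{\frac M{4(n-1)}}\le\frac\alpha{\sqrt n}.
\]

For $\|x\|>R$, (\ref{lower}) and (\ref{norm}) give $O(x,F)\ge1-M/R^2=0.995$, so $W(x)=0$. Thus $E[W(X_1)Y_1]=E[W(X)X]=0$. Since $E|u'Y_1|\le1$ for unit $u$, the first claim follows.

For such $x$, Lemma 4.0(a) also gives $P(O_j<3/4\mid X_j=x)\le\exp(-\lfloor(n-1)/M\rfloor/9)$. A union bound over $j$, together with (A), proves the second claim. \pend

\hd{Lemma 4.3.} Under (A), for each $t\ge0$, with probability at least $1-e^{-t}-e^{-cn/m}$,
\[
\|B\Psi\|\le(1+2\alpha)\sqrt{n\tau}+e^{4\alpha}\sqrt{2n\lambda t}.
\]

\hd{Proof:} Let $a=\alpha\sqrt{n\tau}$, and put
\[
Z=(\|B\Psi\|^2+a^2)^{1/2},\qquad Z_i=(\|B(\Psi-\Delta_i)\|^2+a^2)^{1/2}.
\]
Apply the variance bound of Lemma 4.0(c) to each coordinate of $B\Psi$. With (\ref{self}) this gives $E\|B\Psi\|^2\le(1+\alpha)^2n\tau$. Hence $EZ\le(1+2\alpha)\sqrt{n\tau}$.

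The function $(\|y\|^2+a^2)^{1/2}$ is $1$-Lipschitz, and its Hessian lies between $0$ and $I/a$. With $u=B\Psi/Z$ we get
\[
|Z-Z_i|\le b:=9R\sqrt\lambda,\qquad|Z-Z_i|\le|u'B\Delta_i|+\|B\Delta_i\|^2/(2a).
\]
By (\ref{self}), $\sum_i(u'B\Delta_i)^2\le(1+\alpha)^2n\Lambda\lambda$ and $\sum_i\|B\Delta_i\|^4\le b^2(1+\alpha)^2n\Lambda\tau$. So, using (A),
\[
\Big(\sum_i(Z-Z_i)^2\Big)^{1/2}\le(1+\alpha)\sqrt{n\Lambda\lambda}\,\Big(1+\frac{9R}{2\alpha\sqrt n}\Big)\le e^{2\alpha}\sqrt{n\Lambda\lambda}.
\]
Let $0<s\le\alpha/b$. Since $\psi(y)\le y^2e^{|y|}/2$, Lemma 4.0(c) yields
\[
\Ent e^{sZ}\le\tfrac12s^2e^{5\alpha}n\lambda\,E(\Lambda e^{sZ}).
\]
Put $\beta=\alpha n/R^2$. By (\ref{chern}) and (A), $\beta^{-1}\log Ee^{\beta\Lambda}\le e^\alpha$. The last inequality of Lemma 4.0(c) then gives
\[
E(\Lambda e^{sZ})\le\beta^{-1}\Ent e^{sZ}+e^\alpha Ee^{sZ}.
\]
Since $s^2e^{5\alpha}n\lambda/(2\beta)\le\alpha/2$, the entropy term can be absorbed on the left. We obtain $\Ent e^{sZ}\le\frac12s^2\nu Ee^{sZ}$ with $\nu=e^{8\alpha}n\lambda$.

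This says that the derivative of $s^{-1}\log Ee^{s(Z-EZ)}$ is at most $\nu/2$. Integrating gives $\log Ee^{s(Z-EZ)}\le s^2\nu/2$ for $0<s\le\alpha/b$. For $t\le t_0:=\alpha^2n/(162R^2)$ we may take $s=\sqrt{2t/\nu}$, and Markov's inequality gives $P(Z>EZ+\sqrt{2\nu t})\le e^{-t}$. For $t>t_0$ use the bound at $t_0$. \pend

\hd{Lemma 4.4.} Let $r=R\sqrt\lambda+32R^2\sqrt{\tau/n}$. Under (A), with probability at least $1-e^{-cn/m}$, every $\eps$-contaminated sample satisfies
\begin{itemize}
\item[(a)] $\|BX_j^c\|\le r$ whenever $O_j^c\le4/5$;
\item[(b)] $\|B(\sum_jW_j^cX_j^c-\sum_jW_jX_j)\|\le18\eps nr$.
\end{itemize}

\hd{Proof:} (a) For any vector $g$, apply (\ref{norm}) to $u=B'g/(\|B'g\|^2+\tau)^{1/2}$. This gives
\[
E\min\{(g'BX)^2,R^2\tau\}\le\|B'g\|^2+\tau.
\]
Average over a standard normal $g$, and use $E\min\{g_1^2,1\}\ge1/2$. We obtain
\begin{equation}\label{trunc}
E\min\{\|BX\|^2,R^2\tau\}\le4\tau.
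\end{equation}

For $\|u\|\le1$ let $f_u(x)=\min\{1,(u'Bx)^2/r^2\}$. Since $r\ge R\sqrt\lambda$, (\ref{norm}) bounds the mean and the variance of $f_u(X)$ by $1/R^2$. Let $D$ be the supremum in Lemma 4.0(d) for this class.

Symmetrize, and split the sum according to whether $\|BX_i\|>R\sqrt\tau$. By (\ref{trunc}), the expected number of such terms is at most $4n/R^2$. To the other terms apply the contraction principle, noting that $\min\{1,y^2\}$ is $2$-Lipschitz, and then (\ref{trunc}) again. The result is
\[
ED\le2\Big(\frac{4n}{R^2}+\frac4r\sqrt{4n\tau}\Big)\le\frac{8.5\,n}{R^2}.
\]
By Lemma 4.0(d), $D\le18n/R^2$ with probability at least $1-e^{-cn/m}$. Since $\eps\le1/R^2$, on this event $\sum_if_u(X_i^c)\le20n/R^2$ for all $u$ and all contaminated samples.

If $\|BX_j^c\|>r$, apply (\ref{lower}) with $f(y)=u'By$ and $u=BX_j^c/\|BX_j^c\|$. It gives $O_j^c\ge1-n/(10(n-1))>4/5$.

(b) Let $I$ be the set of altered indices. For $j\notin I$, the number $W_j^I$ is the same for the two samples. So $\sum_{j\notin I}|W_j^c-W_j|\le16|I|$ by Lemma 4.1(a). The indices in $I$ contribute a total weight of at most $2|I|$. Every point with a nonzero coefficient has positive weight in one of the two samples, and (a) applies to both samples. \pend

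We can now prove the main theorem.

\hd{Theorem 4.1.} Assume (A). Let $F$ be any distribution on $\R^d$. Let $\Gamma$ be a winsorized covariance bound for $F$, or the covariance matrix of $F$ if it exists. Let $B$ be any matrix with $d$ columns, and put $\tau=\Tr(B\Gamma B')$ and $\lambda=\lambda_{\max}(B\Gamma B')$. For each $t\ge0$, with probability at least $1-e^{-t}-e^{-cn/m}$, every $\eps$-contaminated sample satisfies
\begin{equation}\label{main}
\|B(T_n^c-T(F))\|\le(1+\eta)\left(\sqrt{\frac\tau n}+\sqrt{\frac{2\lambda t}n}\right)+20R\,\eps\sqrt\lambda.
\end{equation}
The same bound holds for $\widetilde T_n^c$, for any contamination chosen before the subsamples are drawn.

\hd{Proof:} First let $\Gamma$ be a winsorized covariance bound. Standardize as above, replacing $B$ by $B\Gamma^{1/2}$. We have $\lambda\le\tau$ and, by (A), $576R^2\eps\le\alpha$. Lemmas 4.2--4.4 therefore give
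\[
\Big\|B\sum_jW_j^cX_j^c\Big\|\le(1+4\alpha)\sqrt{n\tau}+e^{4\alpha}\sqrt{2n\lambda t}+18\eps nR\sqrt\lambda.
\]
The denominator of $T_n^c$ is at least $(1-\alpha)n$.

For $\widetilde T_n^c$, Hoeffding's inequality shows that all $2n$ Monte Carlo averages are accurate to $n^{-2}$, except with probability $4ne^{-2n}$. In that case each weight changes by at most $5n^{-2}$, and it changes only if $O_j^c\le4/5$. By Lemma 4.4(a), the bound on the numerator increases by at most $5r/n\le\alpha\sqrt{n\tau}$. The denominator stays above $(1-2\alpha)n$.

For both estimators, the left side of (\ref{main}) is thus at most
\[
\frac{1+5\alpha}{1-2\alpha}\left(\sqrt{\frac\tau n}+\sqrt{\frac{2\lambda t}n}\right)+\frac{18R\eps\sqrt\lambda}{1-2\alpha}.
\]
By (A), the exceptional probabilities other than $e^{-t}$ add up to at most $e^{-cn/m}$, with a smaller $c$.

The last display is at most the right side of (\ref{main}), even after multiplication by $1+\alpha$. So the case $\Gamma=\Sigma$ follows by using $(1+\alpha)^2\Sigma+aI$ and letting $a\downarrow0$. \pend

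\hd{Remarks 4.1.}
\begin{itemize}
\item[(i)] With the default $m$, the choice $B=I$ gives (\ref{intro}). The choice $B=\Sigma^{-1/2}$ gives the Mahalanobis error $(1+\eta)(\sqrt d+\sqrt{2t})/\sqrt n+C\eps\sqrt d$. The choice $B=v'$ shows that, for clean data, each linear combination is estimated at its univariate rate.
\item[(ii)] Apart from the factor $1+\eta$, the two leading constants are the best possible. For Gaussian data, a translation equivariant estimator is the sample mean plus an independent term. By Anderson's inequality, its error around any point is stochastically at least that of the sample mean.
\end{itemize}

The estimator does not refer to any norm, and it is sub-Gaussian in each of them, at the cost of a constant and of logarithmic factors in the sample size.

\hd{Theorem 4.2.} Assume (A), and let $F$ and $\Gamma$ be as in Theorem 4.1. Let $N$ be any norm on $\R^d$, let $G$ be a centered Gaussian vector with covariance $\Gamma$, and let $\sigma=\max_{\|x\|=1}N(\Gamma^{1/2}x)$. Suppose that $t\ge1$ and $m(t+\log d)\log^2n\le n$. Then, with probability at least $1-e^{-t}-e^{-cn/m}$, every $\eps$-contaminated sample satisfies
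\[
N(T_n^c-T(F))\le C'\,\frac{EN(G)+\sigma\sqrt t}{\sqrt n}+C'\eps\sigma\big(\sqrt m+m\sqrt{d/n}\big).
\]

\hd{Proof:} As before, reduce to $T(F)=0$ and $\Gamma=I$. Then $N\le\sigma\|\cdot\|$. Write $[V]=(EN(V)^t)^{1/t}$ and $\omega=EN(G)+\sigma\sqrt t$. By Lemma 4.2, Lemma 4.4 with $B=I$, and Markov's inequality, it suffices to prove $[\Psi]\le C\omega\sqrt n$.

Let $\mathbf X$ be the sample and $\mathbf X'$ an independent copy. Let $\xi_i$ be independent Bernoulli$(s)$ variables. Form $\mathbf X^s$ by replacing $X_i$ with its copy whenever $\xi_i=1$. By duality, $[\Psi]$ is the supremum of $E\langle\Psi,g(\mathbf X)\rangle$ over bounded $g$ whose dual norm lies in the unit ball of $L^{t/(t-1)}$. Fix such a $g$. Since $(\mathbf X,\mathbf X^s)$ is exchangeable,
\[
\Phi(s):=E\langle\Psi(\mathbf X),g(\mathbf X^s)\rangle=E\langle\Psi(\mathbf X^s),g(\mathbf X)\rangle.
\]
We have $\Phi(1)=0$, and we must bound $\Phi(0)$.

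By (\ref{self}), changing one observation moves $\Psi$ by at most $18R$. A Binomial$(n,1/n)$ variable has $L^t$ norm at most $Ct$. By the second expression for $\Phi$, both $|\Phi(0)-\Phi(1/n)|$ and $|\Phi(1-1/n)-\Phi(1)|$ are at most $CR\sigma t\le C\omega\sqrt n$.

For the remaining range, differentiate the Bernoulli weights in the first expression:
\[
s(1-s)\Phi'(s)=\sum_iE\big[(\xi_i-s)\langle\Psi(\mathbf X),g(\mathbf X^s)\rangle\big]=E\Big\langle\sum_i(\xi_i-s)\Delta_i,\ g(\mathbf X^s)\Big\rangle.
\]
The second equality holds because $\Psi-\Delta_i$ does not involve $X_i$, so that the pair $(\Psi-\Delta_i,\mathbf X^s)$ is independent of $\xi_i$. By H\"older's inequality and the symmetry between $s$ and $1-s$,
\begin{equation}\label{interp}
|\Phi(1/n)-\Phi(1-1/n)|\le4\int_{1/n}^{1/2}\Big[\sum_i(\xi_i-s)\Delta_i\Big]\frac{ds}s.
\end{equation}

Let $\Lambda_s=\lambda_{\max}(\sum_i\xi_i\Delta_i\Delta_i')$. Symmetrization bounds the bracket in (\ref{interp}) by $C[\sum_i\gamma_i\xi_i\Delta_i]$, where the $\gamma_i$ are independent standard normals. Given $\mathbf X$ and $\xi$, this sum is Gaussian with covariance at most $\Lambda_sI$. Gaussian concentration gives $[G]\le C\omega$. So the bracket is at most $C\omega(E\Lambda_s^{t/2})^{1/t}$.

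Apply Lemma 4.0(b) conditionally on $\mathbf X$, using (\ref{self}), and then apply (\ref{chern}):
\[
E\exp\{\Lambda_s/(81R^2)\}\le d\,E\exp(sn\Lambda/R^2)\le d^2\exp(2sn/R^2).
\]
Hence $(E\Lambda_s^{t/2})^{1/t}\le C(\sqrt{sn}+R\sqrt{t+\log d})$. The right side of (\ref{interp}) is then at most $C\omega(\sqrt n+R\sqrt{t+\log d}\,\log n)$, which is at most $C'\omega\sqrt n$ by hypothesis. \pend

For inference the unknown $\Gamma$ must be removed from the bound. For $v\ne0$ define
\[
\widehat s_v=\inf\Big\{s>0:\ \frac1n\sum_i\min\Big\{\frac{(v'(X_i^c-T_n^c))^2}{s^2},R^2\Big\}<(1-\eta)^2\Big\},
\]
and let $a_t=(1+\eta)(1+\sqrt{2t})/\sqrt n+20R\eps$.

\hd{Theorem 4.3.} Assume (A), let $F$ be any distribution, and let $0\le t\le cn/m$. With probability at least $1-e^{-t}-e^{-cn/m}$, every $\eps$-contaminated sample satisfies
\[
v'T(F)\in\big[v'T_n^c-a_t\widehat s_v,\ v'T_n^c+a_t\widehat s_v\big]
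\]
and also, if $\Sigma$ exists, $\widehat s_v\le(1+6\eta)\sqrt{v'\Sigma v}$.

\hd{Proof:} Take $\|v\|=1$ and $T(F)=0$. The function $g(s)=E\min\{(v'X)^2/s^2,R^2\}$ is continuous, nonincreasing and tends to $0$. Let $s_v=\inf\{s>0:g(s)<1\}$.

For $s>s_v$ put $\Gamma=s^2vv'+K(I-vv')$. If $u'\Gamma u\le1$, Minkowski's inequality gives
\[
\big(E\min\{(u'X)^2,R^2\}\big)^{1/2}\le g(s)^{1/2}+\big(E\min\{\|X\|^2/K,R^2\}\big)^{1/2}.
\]
For large $K$ this is at most $1$, so $\Gamma$ is a winsorized covariance bound. Apply Theorem 4.1 with $B=v'$ and let $s\downarrow s_v$. With the stated probability, $|v'T_n^c|\le a_ts_v$. Our assumptions also give $a_t\le\eta/2$ and $\eps R^2\le\eta/4$.

Let $\widehat g(s)$ be the average in the definition of $\widehat s_v$, and fix a positive $s\ge s_v$. By Bernstein's inequality, the clean empirical version of $g(s)$ is within $\eta/4$ of $g(s)$, except with probability $e^{-cn/m}$. Contamination changes it by at most $\eta/4$. Recentering at $T_n^c$ changes its square root by at most $a_ts_v/s\le\eta/2$. Thus
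\[
(g(s)-\eta/2)_+^{1/2}-\eta/2\le\widehat g(s)^{1/2}\le(g(s)+\eta/2)^{1/2}+\eta/2.
\]
If $s_v>0$, then $g(s_v)=1$, so $\widehat g(s_v)\ge(1-\eta)^2$ and $\widehat s_v\ge s_v$. This proves the coverage, which is immediate if $s_v=0$.

If $0<v'\Sigma v<\infty$, take $s=(1+6\eta)\sqrt{v'\Sigma v}$. Proposition 3.1(d) gives $g(s)\le(1+4\eta)^{-2}$. For $\eta\le1/10$ the upper bound above is then less than $1-\eta$, so $\widehat s_v\le s$. If $v'\Sigma v=0$, then $v'T_n^c=0$ and $\widehat g\le\eps R^2$, so $\widehat s_v=0$. \pend

It remains to show that the restrictions in (\ref{intro}) are necessary. The next theorem allows an arbitrary target, which may even depend on $n$, $\delta$ and $\eps$.

\hd{Theorem 4.4.} Let $n\ge3p\log(2p)$, $0<\delta<1/(2p)$, $\eps\ge0$ and $\rho<\infty$. Let $\widehat\theta$ be any affine equivariant estimator based on $n$ points. Suppose that for each finitely supported $F$ there is a point $\theta(F)$ such that, with probability at least $1-\delta$, every $\eps$-contaminated sample satisfies $\|\widehat\theta-\theta(F)\|\le\rho\sqrt{\Tr\Sigma}$. Then
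\begin{itemize}
\item[(a)] if $\delta\le e^{-2n/p}$, we have $\rho\ge\delta^{-p/(4n)}/(2\sqrt{ep})$;
\item[(b)] $\eps<2/p$;
\item[(c)] $\rho\ge\eps\sqrt p/12$.
\end{itemize}

\hd{Proof:} Consider samples on the vertices of a simplex, described by a label vector $\ell\in\{1,\dots,p\}^n$. By equivariance, the barycentric coordinates $\pi_1(\ell),\dots,\pi_p(\ell)$ of $\widehat\theta$ do not depend on the simplex. They sum to $1$. If the label $i$ does not occur, then $\pi_i(\ell)=0$, because vertex $i$ can be moved without changing the sample.

For $0<q\le1/p$, let $P_{i,q}$ give the label $i$ probability $q$ and the other labels equal probabilities. Place vertex $i$ at $e_1$ and the others at $0,qe_2,\dots,qe_d$. Then $\Tr\Sigma\le q$, and the first coordinate of $\widehat\theta$ is $\pi_i$. So there is a number $\theta_{i,q}$ such that, with $P_{i,q}$-probability at least $1-\delta$,
\begin{equation}\label{good}
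|\pi_i(\ell^c)-\theta_{i,q}|\le\rho\sqrt q\qquad\text{for every $\eps$-contamination $\ell^c$ of $\ell$}.
\end{equation}
Under uniform labels, Chernoff's bound shows that all label counts are at most $2n/p$ with probability at least $1/2$. Hence, for some $i$, the event
\[
\mathcal E=\{\pi_i(\ell)\ge1/p,\ \text{and $i$ occurs at most $2n/p$ times}\}
\]
has probability at least $1/(2p)$ under uniform labels. Use this $i$ in (a) and (b).

(a) Let $K=\delta^{-p/(2n)}/e\ge1$ and $q=1/(pK)$. On $\mathcal E$, the likelihood ratio of $P_{i,q}$ to the uniform law is at least $K^{-2n/p}$. So $P_{i,q}(\mathcal E)\ge\delta e^{2n/p}/(2p)>\delta$. Also, the label $i$ is absent with probability $(1-q)^n>e^{-2n/p}\ge\delta$. Each of these two events therefore meets the event (\ref{good}). This gives $1/p\le2\rho\sqrt q$, which is (a).

(b) Couple the label vectors $\ell(q)$, $0\le q\le1/p$, as follows. Entry $j$ is $i$ if a uniform variable $V_j$ is less than $q$. Otherwise it is a uniformly chosen other label, the same for all $q$. Suppose $\eps\ge2/p$. When $\ell(1/p)\in\mathcal E$, both $\ell(0)$ and $\ell(1/p)$ are $\eps$-contaminations of $\ell(q)$. This happens with probability greater than $\delta$. So (\ref{good}) gives $1/p\le2\rho\sqrt q$ for all small $q>0$, which is impossible.

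(c) Let $\eps>0$. Since $p\delta<1$, some label vector satisfies (\ref{good}) at $q=1/p$ for all $p$ values of $i$. Hence we can choose $i$ with $\theta_{i,1/p}\ge1/p-\rho/\sqrt p$.

Let $K=\lceil4/(p\eps)\rceil$, which is at most $6/(p\eps)$ by (b), and let $q_k=k/(pK)$. In the coupling for this $i$, Markov's inequality shows that $\ell(q_{k-1})$ and $\ell(q_k)$ differ in at most $\eps n$ places with probability at least $3/4$. As $2\delta<1/2$, (\ref{good}) gives
\[
|\theta_{i,q_1}|\le\rho/\sqrt p,\qquad|\theta_{i,q_k}-\theta_{i,q_{k-1}}|\le2\rho/\sqrt p\quad(2\le k\le K).
\]
Adding these bounds gives $1/p\le2K\rho/\sqrt p$, and (c) follows. \pend

\hd{Remarks 4.2.}
\begin{itemize}
\item[(i)] Sub-Gaussian performance implies the hypothesis of Theorem 4.4 with $\eps=0$ and $\rho=K\sqrt{\log(1/\delta)/n}$ for some constant $K$. With $x=p\log(1/\delta)/n$, part (a) says that $x<2$ or $e^{x/4}\le2K\sqrt{ex}$. So $\log(1/\delta)=O(n/d)$, which is the range covered by (\ref{intro}).
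\item[(ii)] Since $\lambda_{\max}(\Sigma)\le\Tr\Sigma$, parts (b) and (c) show that the range of $\eps$ and the contamination term in (\ref{intro}) have the best possible order.
\end{itemize}

\section{Concluding remarks}

\hd{The choice of target.} By Proposition 3.1(d), $T(F)$ lies within $3\sqrt{p/m}$ standard deviations of $EX$ in every direction. For each fixed $m$, the fluctuations of $T_n$ around $T(F)$ obey the Gaussian bound. In the range $\log(1/\delta)\lesssim n/d$, the obstruction of CC23 is therefore a property of the expectation and not of affine equivariance. The same contrast appears in inference. Theorem 4.3 gives short intervals valid for all distributions, and no such intervals exist for the mean (Bahadur and Savage (1956)).

\hd{Assumptions on $F$.} None are made. Atoms, gaps, skewness, concentration near subspaces and infinite moments are all allowed. The random subsample size does the work that a Lipschitz condition on quantiles does in Z21.

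\hd{Breakdown point.} The RBP established here is of order $1/d$, not $1/2$. By Theorem 4.4(b), no affine equivariant estimator keeps an error bound in terms of $\Sigma$, uniformly in $F$, at the fraction $2/(d+1)$. This does not contradict the classical breakdown points near $1/2$. Those concern data in general position, and their error bounds deteriorate as the data approach a degenerate configuration.

\hd{Computability.} The algorithm needs only subsampling and linear algebra. Its constants, however, were chosen for the proofs and are far from practical. In particular $M/m$ grows exponentially in $\eta^{-2}$.

\hd{Some open problems.} We do not know whether the logarithm in (A) is needed, or whether the extra logarithms and the term $m\sqrt{d/n}$ in Theorem 4.2 can be removed. A deterministic polynomial time version of the estimator, and a scatter functional with analogous guarantees, would also be of interest.

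\end{document}
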